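\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Reflected BSDEs with default time and regulated barrier: A short proof of well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Elmansouri and El Otmani for reflected BSDEs driven by a Brownian motion and a compensated default process, with an optional regulated barrier and a stochastic Lipschitz driver. We obtain it under their weighted square-integrability assumptions, for every weight exponent $\beta>2$. From finite backward induction and one passage to convex combinations, we construct the reflecting process as a predictable future infimum. The Skorokhod conditions then hold path by path. No penalization, continuous-time Snell envelope or Mertens decomposition is used. When the Lipschitz coefficients have bounded integrals, the driver satisfies a monotonicity condition in the jump variable and the barrier is square integrable, we also recover the link with optimal stopping under $f$-expectations.
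\end{abstract}

\noindent\textbf{Keywords:} Reflected BSDEs, regulated barrier, default time, stochastic Lipschitz driver, $f$-expectation.

\section{Introduction}

Backward stochastic differential equations (BSDEs) go back to Bismut \cite{Bismut} and, for nonlinear drivers, to Pardoux and Peng \cite{PP}. In the reflected equations (RBSDEs) of El Karoui et al.\ \cite{EKPPQ}, an increasing process keeps the solution on one side of a continuous barrier and acts only at contact. Barriers that are not right-continuous were treated by Grigorova et al.\ \cite{GIOOQ,GIOQ} and by Klimsiak, Rzymowski and S\l omi\'nski \cite{KRS}. For stochastic Lipschitz drivers, see Marzougue and El Otmani \cite{ME} and Possama\"i and Rodrigues \cite{PR}.

Elmansouri and El Otmani \cite{EE} work in the filtration generated by a Brownian motion and a default time. Their main theorem \cite[Theorem 3]{EE} states that the RBSDE has a unique solution when the barrier is optional with finite left and right limits, the driver is stochastic Lipschitz, and the data are square integrable against an exponential weight with a sufficiently large exponent $\beta$.

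Two methods are in use for such barriers. The first, followed in \cite{KRS,EE}, is a penalization scheme corrected at the right jumps of the barrier. It requires a comparison theorem, uniform estimates, a monotone limit theorem and a passage to the limit in the Skorokhod conditions. The second, followed in \cite{GIOOQ,GIOQ,ME,PR} and recently in \cite{EOO}, rests on the general theory of optimal stopping \cite{EK}. It can handle more general barriers, and it is brief once that theory is granted. For instance, \cite[Section 3]{GIOQ} quotes the aggregation of the value family, the Mertens decomposition and its $L^2$ estimates, the martingale property up to approximately optimal times, and El Karoui's description of the predictable jumps. A separate argument then treats the continuous part of the reflection.

We prove the theorem of \cite{EE}, under the same hypotheses and for every $\beta>2$, without any of these results. For a given driver, subtracting the non-reflected solution leaves an obstacle $G$ with $G_T=0$. Whatever the martingale $N$, the process
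\[
K_t=\inf_{s\in[t,T]}(N_s-G_s)
\]
is non-decreasing, $N-K$ dominates $G$, and the Skorokhod conditions hold on each path. It therefore suffices to find one $N$ for which $K$ is predictable and starts from $0$. We obtain it as a limit of convex combinations of martingales given by finite backward induction. Only two linear inequalities have to pass to the limit, and together they identify $K$. A single energy inequality then gives the remaining integrability, the contraction and uniqueness.

Several ideas are borrowed. For continuous barriers, the pathwise formula for $K$ appears in \cite{EKPPQ}, and Qian and Xu \cite{QX} combine it with dual optional projections to build a Picard iteration in the Brownian case. In optimal stopping it is the pathwise duality of Davis and Karatzas \cite{DK}, Rogers \cite{Rogers}, and Haugh and Kogan \cite{HK}, where the martingale comes from an already constructed Snell envelope. Schoenmakers, Huang and Zhang \cite{SHZ} observed that an adapted pathwise maximum must be the Snell envelope. Obtaining predictability from convex combinations of discrete compensators is the method of Jakubowski \cite{Jak} and of Beiglb\"ock, Schachermayer and Veliyev \cite{BSV} for the Doob--Meyer theorem. The weighted contraction follows El Karoui and Huang \cite{EH}. Our contribution is to use the duality inequality to identify the limit of the discrete compensators, so that the state process, its decomposition and the Skorokhod conditions are obtained together.

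Section \ref{sec:prelim} fixes the setting and lists the results that we quote. Section \ref{sec:main} proves existence and uniqueness. Section \ref{sec:stop}, which is not needed for that proof, treats optimal stopping with $f$-expectations under the additional assumption \textbf{(H4)}. The appendix derives the product rule for regulated processes from the usual one.

\section{Preliminaries}\label{sec:prelim}

Fix $T\in(0,\infty)$ and a complete probability space $(\Omega,\F,\PP)$ carrying a real Brownian motion $B$ and a default time $\tau>0$. Put $H_t=\one_{\{\tau\le t\}}$, and let $\mathbb F=(\F_t)_{t\le T}$ be the usual augmentation of the filtration generated by $B$ and $H$. As in \cite{EE}, we assume throughout that $B$ is an $\mathbb F$-Brownian motion and that
\[
M_t=H_t-\int_0^t\gamma_s\,ds
\]
is a martingale for some predictable intensity $\gamma\ge0$. Martingales are taken right-continuous with left limits (RCLL). Integrals and brackets vanish at time $0$. We write $\T_{[\sigma,T]}$ for the set of stopping times with values in $[\sigma,T]$.

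\begin{theorem}[Kusuoka \cite{Kusuoka}]\label{th:rep}
Every square-integrable martingale $N$ can be written as $N_0+\int_0^\cdot Z_s\,dB_s+\int_0^\cdot U_s\,dM_s$, where $Z,U$ are predictable and $\E\int_0^T(Z_s^2+\gamma_sU_s^2)\,ds<\infty$.
\end{theorem}

Besides this theorem, Section \ref{sec:main} uses optional sampling, Doob's $L^2$ inequality, integration by parts for RCLL semimartingales, and two standard facts.
\begin{itemize}
\item The first entrance time into an optional set is a stopping time (the d\'ebut theorem, \cite[Chapter IV]{DM}).
\item If $(x_n)$ is bounded in a Hilbert space, some sequence $\tilde x_n\in\operatorname{conv}(x_n,x_{n+1},\dots)$ converges in norm (see \cite[Section 2.1]{BSV}).
\end{itemize}

\begin{definition}
A real process $X$ is \emph{regulated} if its paths have finite left and right limits. We put $\Delta_-X_t=X_t-X_{t-}$ and $\Delta_+X_t=X_{t+}-X_t$, with $X_{0-}=X_0$ and $X_{T+}=X_T$. If the right jumps are absolutely summable, we put
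\[
X^*_t=X_t-\sum_{0\le s<t}\Delta_+X_s .
\]
If moreover $X$ is optional and $X^*$ is an RCLL semimartingale, we call $X$ a \emph{regulated semimartingale}. For optional regulated $V$ we then write
\[
(V\bullet X)_t=\int_0^tV_{s-}\,dX^*_s+\sum_{0\le s<t}V_s\,\Delta_+X_s .
\]
\end{definition}

\begin{lemma}\label{lem:grid}
Let $X$ be optional and regulated. There are stopping times $\sigma_0=0$, $\sigma_1=T$, $\sigma_2,\dots$ in $\T_{[0,T]}$ whose values include the rationals of $[0,T]$ and all times at which $\Delta_+X\ne0$. For every right-continuous process $N$, almost surely,
\begin{equation}\label{eq:grid}
\inf_{s\in[t,T]}(N_s-X_s)=\inf\{N_{\sigma_i}-X_{\sigma_i}:\ \sigma_i\ge t\},\qquad t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
The process $(X_{t+})$ is adapted and RCLL, so the set $\{|\Delta_+X|>1/m\}$ is optional. It has finitely many points on each path. Its successive points, replaced by $T$ once exhausted, are stopping times by the d\'ebut theorem. Collect these times for all $m\ge1$, together with $T$ and the rationals. At any other time $s$, the path of $N-X$ is right-continuous, so its value is a limit of values at rationals larger than $s$.
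\end{proof}

\begin{remark}\label{rem:sup}
In particular $\sup_tX_t=\sup_iX_{\sigma_i}=\esssup_{\rho\in\T_{[0,T]}}X_\rho$. Hence the norms below agree with those of \cite{EE}. Also, an inequality between optional regulated processes that holds a.s.\ at each stopping time holds a.s.\ on all of $[0,T]$.
\end{remark}

Let $\alpha>0$ be a progressive process such that $A_t=\int_0^t\alpha_s^2\,ds$ is finite. For $\beta>0$ and progressive $g$, put
\[
w_t=e^{\beta A_t},\qquad \|g\|_\beta^2=\E\int_0^Tw_s\,g_s^2\,ds .
\]
We use the following spaces.
\begin{itemize}
\item $\mathcal S^2$: optional non-decreasing $K$ with $K_0=0$ and $\E K_T^2<\infty$.
\item $\mathcal S^2_\beta$: optional regulated $Y$ with $\E\sup_te^{\beta A_t}Y_t^2<\infty$.
\item $\mathcal S^{2,\alpha}_\beta$: optional $Y$ with $\|\alpha Y\|_\beta<\infty$.
\item $\mathcal H^2_\beta$: predictable $Z$ with $\|Z\|_\beta<\infty$.
\item $\mathcal M^2_{\gamma,\beta}$: predictable $U$ with $\|\sqrt\gamma\,U\|_\beta<\infty$.
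\item $\mathfrak D^2_\beta=(\mathcal S^2_\beta\cap\mathcal S^{2,\alpha}_\beta)\times\mathcal H^2_\beta\times\mathcal S^2\times\mathcal M^2_{\gamma,\beta}$.
\end{itemize}
Finally, we set $\|(Y,Z,U)\|_\beta^2=\|\alpha Y\|_\beta^2+\|Z\|_\beta^2+\|\sqrt\gamma\,U\|_\beta^2$.

\section{The reflected problem}\label{sec:main}

\subsection{RBSDE with an upper regulated barrier}

\begin{definition}
A solution of the RBSDE with data $(\xi,f,\zeta)$ is a quadruplet $(Y,Z,K,U)\in\mathfrak D^2_\beta$ such that $K^*$ is predictable and, a.s.\ for all $t\in[0,T]$,
\begin{equation}\label{eq:R}
\left\{
\begin{aligned}
\text{(i)}\ \ &Y_t=\xi+\int_t^Tf(s,Y_s,Z_s,U_s)\,ds-(K_T-K_t)\\
&\hspace{3cm}-\int_t^TZ_s\,dB_s-\int_t^TU_s\,dM_s,\\
\text{(ii)}\ \ &Y_t\le\zeta_t,\\
\text{(iii)}\ \ &\int_0^T(\zeta_{s-}-Y_{s-})\,dK^*_s+\sum_{0\le s<T}(\zeta_s-Y_s)\,\Delta_+K_s=0 .
\end{aligned}\right.
\end{equation}
Uniqueness is understood up to indistinguishability for $Y$ and $K$, and in the norms of $\mathcal H^2_\beta$ and $\mathcal M^2_{\gamma,\beta}$ for $Z$ and $U$.
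\end{definition}

The Skorokhod condition (iii) reads $((\zeta-Y)\bullet K)_T=0$. The assumptions on the data are those of \cite{EE}.
\begin{itemize}
\item[\textbf{(H1)}] $\xi$ is $\F_T$-measurable and $\E[e^{\beta A_T}\xi^2]<\infty$.
\item[\textbf{(H2)}] $f(\cdot,y,z,u)$ is progressive for each $(y,z,u)\in\mathbb R^3$. There are non-negative adapted processes $\mu,\theta,\nu$ such that, $d\PP\otimes dt$-a.e.\ and for all arguments,
\[
|f(t,y,z,u)-f(t,y',z',u')|\le\mu_t|y-y'|+\theta_t|z-z'|+\nu_t\gamma_t|u-u'| .
\]
Moreover $\alpha^2=\mu+\theta^2+\nu^2\gamma\ge\epsilon$ for some $\epsilon>0$, and $\|f(\cdot,0,0,0)/\alpha\|_\beta<\infty$.
\item[\textbf{(H3)}] $\zeta$ is optional and regulated, $\xi\le\zeta_T$, and $\zeta^-=\max(-\zeta,0)\in\mathcal S^2_{2\beta}$.
\end{itemize}

\subsection{Existence and uniqueness}

We first construct the reflecting process. We then solve the equation for a given driver, and conclude by a fixed point.

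\subsubsection{Construction of the reflecting process}

The next result is the core of the proof. It holds in any filtration satisfying the usual conditions.

\begin{proposition}\label{prop:key}
Let $G$ be optional and regulated, with $G_T=0$ and $\widehat G:=\sup_tG_t\in L^2$. There is a square-integrable martingale $N$ such that
\begin{equation}\label{eq:K}
K_t=\inf_{s\in[t,T]}(N_s-G_s)
\end{equation}
is predictable and belongs to $\mathcal S^2$. The process $S=N-K$ satisfies $S\ge G$, $S_T=0$, $((S-G)\bullet K)_T=0$ and
\begin{equation}\label{eq:S}
0\le S_\rho\le\E\Big[\sup_{s\in[\rho,T]}G_s\,\Big|\,\F_\rho\Big],\qquad\rho\in\T_{[0,T]}.
\end{equation}
\end{proposition}

\begin{proof}
Let $(\sigma_i)$ be the stopping times given by Lemma \ref{lem:grid} for $G$.

\medskip\noindent\textbf{Step 1: Finite backward induction.}
For each $n\ge1$ we construct a martingale $N^n$ and a non-decreasing, left-continuous, adapted process $K^n$ with $K^n_0=0$, such that:
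\begin{itemize}
\item[(a)] $\|N^n_T\|_{L^2}\le2\|\widehat G\|_{L^2}$;
\item[(b)] $N^n_{\sigma_i}-K^n_{\sigma_i}\ge G_{\sigma_i}$ for $i\le n$;
\item[(c)] for every square-integrable martingale $X$ and every $\rho\in\T_{[0,T]}$,
\[
N^n_\rho-K^n_\rho\le X_\rho+\E\Big[\sup_{s\in[\rho,T]}(G_s-X_s)\,\Big|\,\F_\rho\Big].
\]
\end{itemize}
The supremum in (c) is measurable by \eqref{eq:grid}. It is integrable because it lies between $-X_T$ and $\widehat G+\sup_t|X_t|$.

Rearrange $\sigma_0,\dots,\sigma_n$ into stopping times $0=t_0\le\dots\le t_n=T$. Put $V_n=0$ and, for $i<n$,
\[
V_i=G_{t_i}\vee\E[V_{i+1}\mid\F_{t_i}],\qquad d_i=V_i-\E[V_{i+1}\mid\F_{t_i}]\ge0 .
\]
Then $0\le V_i\le\E[\widehat G\mid\F_{t_i}]$, and $d_i=0$ unless $V_i=G_{t_i}$. With $a_i=\sum_{k<i}d_k$, the sequence $(V_i+a_i)$ is an $(\F_{t_i})$-martingale ending at $a_n\in L^2$. Define
\[
N^n_t=\E[a_n\mid\F_t],\qquad K^n_t=\sum_{k<n}d_k\one_{\{t_k<t\}} .
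\]
We have $N^n_{t_i}=V_i+a_i$ and $K^n_{t_i}\le a_i$, which gives (b). Since $\E[a_n-a_i\mid\F_{t_i}]=V_i$, the classical energy computation gives
\[
\E a_n^2\le2\,\E\sum_{i<n}d_i(a_n-a_i)=2\,\E\sum_{i<n}d_iV_i=2\,\E\sum_{i<n}d_iG_{t_i}\le2\,\E[\widehat Ga_n],
\]
and (a) follows by the Cauchy--Schwarz inequality.

For (c), let $j$ be the first index with $t_j\ge\rho$ and $V_j=G_{t_j}$. The index $n$ always qualifies, and $\{j=i\}\in\F_{t_i}$, so $\eta=t_j\in\T_{[\rho,T]}$. Every $k$ with $t_k<\rho$ is smaller than $j$, and $d_k=0$ for the other indices $k<j$. Hence $K^n_\rho=a_j$, and
\[
N^n_\eta-K^n_\rho=V_j=G_\eta\le X_\eta+\sup_{s\in[\rho,T]}(G_s-X_s).
\]
Conditioning on $\F_\rho$ gives (c).

\medskip\noindent\textbf{Step 2: Convex combinations.}
By (a), there are $\widetilde N^n\in\operatorname{conv}(N^n,N^{n+1},\dots)$ whose terminal values converge in $L^2$. By Doob's inequality, after passing to a subsequence, $\widetilde N^n$ converges a.s.\ uniformly to a square-integrable martingale $N$. Form $\widetilde K^n$ from $K^n,K^{n+1},\dots$ with the same weights, and define
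\[
K=\limsup_n\widetilde K^n .
\]
This process is predictable and non-decreasing, with $K_0=0$. Inequalities (b) and (c) are preserved by convex combinations, and $N-K=\liminf_n(\widetilde N^n-\widetilde K^n)$. Thus $(N,K)$ satisfies (c), and it satisfies (b) for all $i$. Taking $i=1$ gives $K_T\le N_T$, so $K\in\mathcal S^2$.

\medskip\noindent\textbf{Step 3: Identification of the limit.}
Let $J_t$ be the right-hand side of \eqref{eq:K}. By \eqref{eq:grid}, (b) and the monotonicity of $K$, we have $K\le J$. On the other hand, (c) with $X=N$ reads
\[
K_\rho\ge\E[J_\rho\mid\F_\rho].
\]
Taking expectations, we obtain $K_\rho=J_\rho$ a.s.\ for every $\rho\in\T_{[0,T]}$.

Since $J$ is non-decreasing, equality at the rationals and at $T$ gives $K_t\le J_t\le K_{t+}$ for all $t$. So $K$ and $J$ can differ only at right jumps of $K$. By Lemma \ref{lem:grid}, these are covered by countably many stopping times, and \eqref{eq:K} follows.

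In particular $S\ge G$ and $N_T=K_T$, so that $S_T=0$ and $S_\rho=\E[K_T-K_\rho\mid\F_\rho]\ge0$. The upper bound in \eqref{eq:S} is (c) with $X=0$.

\medskip\noindent\textbf{Step 4: The Skorokhod condition.}
Fix a path and put $x=N-G$, so that $S-G=x-K$. For $t<T$, \eqref{eq:K} gives $K_t=x_t\wedge K_{t+}$. Hence $(x_t-K_t)\Delta_+K_t=0$.

Next let $t\in(0,T]$ satisfy $x_{t-}>K_{t-}$. Choose a rational $q\in[0,t)$ with $\inf_{[q,t)}x>K_{t-}\ge K_q$. As $K_q=(\inf_{[q,t)}x)\wedge K_t$, we get $K_q=K_t$. Thus every such $t$ lies in one of the countably many intervals $\{u\in(q,T]:K_u=K_q\}$, and each of these is $dK^*$-null. Therefore $\int_0^T(x_{t-}-K_{t-})\,dK^*_t=0$.
\end{proof}

\subsubsection{The case of a driver independent of $(y,z,u)$}

If $D^*$ is a predictable RCLL process of finite variation, then
\begin{equation}\label{eq:orth}
[D^*,M]=0 .
\end{equation}
Indeed, $\Delta_-D^*$ is predictable and vanishes outside a countable set of times, so $\E\int_0^T|\Delta_-D^*_s|\,dH_s=\E\int_0^T|\Delta_-D^*_s|\gamma_s\,ds=0$.

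\begin{lemma}\label{lem:energy}
Let $\beta>1$ and $\|g/\alpha\|_\beta<\infty$. Suppose that $Y\in\mathcal S^2_\beta$ satisfies
\[
Y_t=Y_0-\int_0^tg_s\,ds+D_t+\int_0^tZ_s\,dB_s+\int_0^tU_s\,dM_s,
\]
where $Z,U$ are as in Theorem \ref{th:rep}, and $D$ is a difference of two elements of $\mathcal S^2$ with $D^*$ predictable. If $(wY)\bullet D\ge-R$ on $[0,T]$ for an integrable random variable $R\ge0$, then
\[
\|(Y,Z,U)\|_\beta^2\le\E[w_TY_T^2]+\frac1{\beta-1}\|g/\alpha\|_\beta^2+2\,\E R .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, $d[Y^*]=Z^2\,dt+U^2\,dH+d[D^*]$. Apply the product rule (Lemma \ref{lem:prod} in the appendix) to $Y^2$ and then to $wY^2$. Dropping the non-negative terms in $Y_0^2$, $[D^*]$ and $(\Delta_+Y)^2$, we get
\[
w_tY_t^2\ge\int_0^tw_s\big(\beta\alpha_s^2Y_s^2-2Y_sg_s+Z_s^2\big)\,ds+\int_0^tw_sU_s^2\,dH_s+2((wY)\bullet D)_t+m_t,
\]
where $m=2\int_0^\cdot w_sY_{s-}(Z_s\,dB_s+U_s\,dM_s)$ is a local martingale. Since $2Yg\le(\beta-1)\alpha^2Y^2+(\beta-1)^{-1}(g/\alpha)^2$, it follows that
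\[
\int_0^tw_s(\alpha_s^2Y_s^2+Z_s^2)\,ds+\int_0^tw_sU_s^2\,dH_s+m_t\le w_tY_t^2+\frac1{\beta-1}\int_0^Tw_s\frac{g_s^2}{\alpha_s^2}\,ds+2R .
\]
Take expectations at stopping times that localize $m$ and are a.s.\ eventually equal to $T$. Pass to the limit by monotone convergence on the left, and by dominated convergence on the right, using $Y\in\mathcal S^2_\beta$. Finally, $\E\int_0^Tw_sU_s^2\,dH_s=\|\sqrt\gamma\,U\|_\beta^2$.
\end{proof}

\begin{theorem}\label{th:frozen}
Let $\beta>1$ and assume \textbf{(H1)} and \textbf{(H3)}. For every progressive $g$ with $\|g/\alpha\|_\beta<\infty$, the RBSDE with data $(\xi,g,\zeta)$ has a solution. Any solutions for two such drivers $g,g'$ satisfy
\begin{equation}\label{eq:stab}
\|(Y-Y',Z-Z',U-U')\|_\beta^2\le\frac1{\beta-1}\|(g-g')/\alpha\|_\beta^2 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Construction.}
We have $\int_t^Tw_s^{-1}\,dA_s\le(\beta w_t)^{-1}$. By the Cauchy--Schwarz inequality,
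\[
\sqrt{w_t}\,\Big(|\xi|+\int_t^T|g_s|\,ds\Big)\le\Theta:=\sqrt{w_T}\,|\xi|+\Big(\frac1\beta\int_0^Tw_s\frac{g_s^2}{\alpha_s^2}\,ds\Big)^{1/2}\in L^2 .
\]
The RCLL process $P_t=\E[\xi+\int_t^Tg_s\,ds\mid\F_t]$ thus satisfies $\sqrt{w_t}\,|P_t|\le\E[\Theta\mid\F_t]$, and $P\in\mathcal S^2_\beta$ by Doob's inequality. Put $G=(P-\zeta)\one_{[0,T)}$. Since $G^+\le|P|+\zeta^-$, the variable $\Theta'=\sup_t\sqrt{w_t}\,G_t^+$ is in $L^2$. Take $N,K,S$ from Proposition \ref{prop:key} and set
\[
Y=P-S .
\]
Then $Y+\int_0^\cdot g_s\,ds-K=P+\int_0^\cdot g_s\,ds-N$ is a square-integrable martingale, and $Y_T=\xi$. Theorem \ref{th:rep} provides $Z,U$ satisfying \eqref{eq:R}-(i). On $[0,T)$ we have $\zeta-Y=S-G$, and $Y_T\le\zeta_T$. This gives (ii) and (iii). The process $K^*$ is predictable, because $K$ is predictable and $K-K^*$ is adapted and left-continuous.

\medskip\noindent\textbf{Step 2: Integrability.}
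By \eqref{eq:S}, the monotonicity of $w$ and Remark \ref{rem:sup}, we have $0\le\sqrt{w_t}\,S_t\le\E[\Theta'\mid\F_t]$ for all $t$. Hence $Y\in\mathcal S^2_\beta$. By (ii) and (iii),
\[
(wY)\bullet K=(w\zeta)\bullet K\ge-R,\qquad R:=K_T\sup_tw_t\zeta^-_t .
\]
Both factors of $R$ are in $L^2$, the second by \textbf{(H3)}. Lemma \ref{lem:energy} with $D=K$ shows that $(Y,Z,K,U)\in\mathfrak D^2_\beta$.

\medskip\noindent\textbf{Step 3: Stability.}
For any two solutions, (ii) and (iii) give
\[
\big(w(Y-Y')\big)\bullet(K-K')=\big(w(\zeta-Y')\big)\bullet K+\big(w(\zeta-Y)\big)\bullet K'\ge0 .
\]
Apply Lemma \ref{lem:energy} to $Y-Y'$ with $D=K-K'$ and $R=0$.
\end{proof}

\subsubsection{The case of a general driver}

We can now prove \cite[Theorem 3]{EE}, with an explicit range for $\beta$.

\begin{theorem}\label{th:main}
Assume \textbf{(H1)}, \textbf{(H2)} and \textbf{(H3)} for some $\beta>2$. Then the RBSDE \eqref{eq:R} has a unique solution $(Y,Z,K,U)\in\mathfrak D^2_\beta$.
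\end{theorem}

\begin{proof}
Let $\mathfrak H$ be the Hilbert space of classes of triples $v=(y,z,u)$ with $y$ progressive, $z,u$ predictable and $\|v\|_\beta<\infty$. Write $f(v)$ for the process $f(t,y_t,z_t,u_t)$. By the Cauchy--Schwarz inequality and $\mu\le\alpha^2$,
\[
\big(\mu|y|+\theta|z|+\nu\gamma|u|\big)^2\le\alpha^2\big(\alpha^2y^2+z^2+\gamma u^2\big).
\]
Hence \textbf{(H2)} gives
\begin{equation}\label{eq:lip}
\|(f(v)-f(v'))/\alpha\|_\beta\le\|v-v'\|_\beta ,
\end{equation}
and in particular $\|f(v)/\alpha\|_\beta<\infty$. Let $\Psi(v)\in\mathfrak H$ be the triple $(Y,Z,U)$ given by Theorem \ref{th:frozen} for $g=f(v)$. By \eqref{eq:stab} and \eqref{eq:lip}, $\Psi$ is well defined and is a contraction with constant $(\beta-1)^{-1/2}<1$. For its fixed point $v$, the quadruplet constructed from $g=f(v)$ solves \eqref{eq:R}.

Conversely, the triple of any solution is a fixed point of $\Psi$. Two solutions therefore have the same $Z$ and $U$, and their first components agree $d\PP\otimes dt$-a.e. Being regulated, these components have the same right limits on $[0,T)$. Now $\Delta_+Y=\Delta_+K\ge0$, so (ii) and (iii) give $Y_t=Y_{t+}\wedge\zeta_t$ for $t<T$. Together with $Y_T=\xi$, this determines $Y$ up to indistinguishability. Then (i) determines $K$.
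\end{proof}

\begin{remark}\label{rem:bsde}
If the barrier is omitted and $S=K=0$, the same proof gives existence and uniqueness for the non-reflected BSDE under \textbf{(H1)} and \textbf{(H2)} with $\beta>2$.
\end{remark}

\subsection{RBSDE with a lower regulated barrier}\label{sec:lower}

Replace \textbf{(H3)} by the following assumption.
\begin{itemize}
\item[\textbf{(H3$'$)}] $L$ is optional and regulated, $\xi\ge L_T$, and $L^+\in\mathcal S^2_{2\beta}$.
\end{itemize}
The RBSDE with lower barrier $L$ has $+(K_T-K_t)$ in \eqref{eq:R}-(i), and requires $Y\ge L$ and $((Y-L)\bullet K)_T=0$. A quadruplet $(Y,Z,K,U)$ solves it exactly when $(-Y,-Z,K,-U)$ solves \eqref{eq:R} with terminal value $-\xi$, driver $-f(t,-y,-z,-u)$ and barrier $-L$. So it has a unique solution under \textbf{(H1)}, \textbf{(H2)} and \textbf{(H3$'$)} with $\beta>2$.

If $\xi=L_T$, the construction gives $Y-L=S-G$ on all of $[0,T]$. Formula \eqref{eq:K} then becomes
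\begin{equation}\label{eq:inf}
\inf_{s\in[t,T]}\big(Y_s-L_s+K_s-K_t\big)=0,\qquad t\in[0,T].
\end{equation}

\section{A related optimal stopping problem with $\mathcal E^f$-expectations}\label{sec:stop}

We add the following assumption, which is implied by the assumption of the same name in \cite{EE}.
\begin{itemize}
\item[\textbf{(H4)}] $A_T\le C$ for a constant $C$. Moreover, $d\PP\otimes dt$-a.e., the map $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing for all $y,z$.
\end{itemize}
For stopping times $\sigma\le\eta\le T$ and $\chi\in L^2(\F_\eta)$, let $\mathcal E^f_{\sigma,\eta}(\chi)$ be the value at $\sigma$ of the solution of the non-reflected BSDE with terminal value $\chi$ and driver $f\one_{\{t\le\eta\}}$ (Remark \ref{rem:bsde}).

The next statement contains \cite[Theorem 6]{EE}. Part (i) needs no semicontinuity, as was shown for Lipschitz drivers and Poisson jumps in \cite{GIOQ}. The proof combines \eqref{eq:inf} with the usual linearization; a similar expression for the gap between $Y$ and $\mathcal E^f$ is used in \cite{EOO}. We also use the optional section theorem \cite[Theorem IV.84]{DM}: if an optional set has a.s.\ non-empty sections, then there are stopping times that fall in it with probability arbitrarily close to one.

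\begin{theorem}\label{th:stop}
Assume \textbf{(H2)} with $\beta>2$ and \textbf{(H4)}. Let $L\in\mathcal S^2_{2\beta}$, and let $(Y,Z,K,U)$ solve the RBSDE with lower barrier $L$ and $\xi=L_T$. Fix $\sigma\in\T_{[0,T]}$.
\begin{itemize}
\item[(i)] We have $Y_\sigma=\esssup_{\eta\in\T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(L_\eta)$.
\item[(ii)] Suppose that $L$ is right upper semicontinuous along stopping times, that is, $L_{\rho+}\le L_\rho$ a.s.\ for all $\rho\in\T_{[0,T]}$. For $\varepsilon>0$, the time $\eta^\varepsilon=\inf\{t\ge\sigma:Y_t\le L_t+\varepsilon\}$ satisfies
\[
Y_\sigma\le\mathcal E^f_{\sigma,\eta^\varepsilon}(L_{\eta^\varepsilon})+2e^{3C/2}\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $t\ge\sigma$ put $W_t=Y_t-L_t+K_t-K_\sigma\ge0$, and note that $\sup_tW_t\in L^2$. We first show that
\begin{equation}\label{eq:gap}
0\le Y_\sigma-\mathcal E^f_{\sigma,\eta}(L_\eta)\le2e^{3C/2}\,\E[W_\eta^2\mid\F_\sigma]^{1/2},\qquad\eta\in\T_{[\sigma,T]}.
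\end{equation}
Let $(\bar Y,\bar Z,\bar U)$ be $(Y,Z,U)$ minus the solution defining $\mathcal E^f_{\cdot,\eta}(L_\eta)$. Taking difference quotients in each variable, write the difference of the drivers on $[\sigma,\eta]$ as $\delta\bar Y+\varphi\bar Z+\psi\gamma\bar U$. Here $|\delta|\le\mu$, $|\varphi|\le\theta$ and $|\psi|\le\nu$ a.e., and the coefficients are set to zero outside $(\sigma,\eta]$. After a change on a $d\PP\otimes dt$-null set, they are predictable and, by \textbf{(H4)}, $\psi\ge-1$.

Let $X=\int_0^\cdot(\varphi_s\,dB_s+\psi_s\,dM_s)$, so that $\langle X\rangle_T\le C$. With $\Exp$ denoting the stochastic exponential, put $\Lambda=e^{\int_0^\cdot\delta_sds}\Exp(X)\ge0$. The process
\[
\Exp(X)^2e^{-\langle X\rangle}=\Exp\big(2X+[X]-\langle X\rangle\big)
\]
is a non-negative local martingale equal to $1$ at $\sigma$. Localization and Doob's inequality therefore give $\E[\sup_t\Lambda_t^2\mid\F_\sigma]\le4e^{3C}$.

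By \eqref{eq:orth}, $d[\Lambda,\bar Y^*]=\Lambda_-(\varphi\bar Z\,dt+\psi\bar U\,dH)$. The drift terms thus cancel in Lemma \ref{lem:prod}, and $\Lambda\bar Y+\Lambda\bullet K$ is a local martingale on $[\sigma,\eta]$. It is dominated by $\sup_t\Lambda_t\,(\sup_t|\bar Y_t|+K_T)\in L^1$. Hence
\[
\bar Y_\sigma=\E\big[\Lambda_\eta(Y_\eta-L_\eta)+(\Lambda\bullet K)_\eta-(\Lambda\bullet K)_\sigma\,\big|\,\F_\sigma\big].
\]
The variable inside the expectation lies between $0$ and $W_\eta\sup_t\Lambda_t$, which proves \eqref{eq:gap}.

(i) By \eqref{eq:inf}, the optional set $\{\sigma\le t\le T:W_t\le1/k\}$ has a.s.\ non-empty sections. The section theorem gives $\eta_k\in\T_{[\sigma,T]}$ with $\PP(W_{\eta_k}>1/k)\le1/k$. Then $W_{\eta_k}\to0$ in $L^2$, and \eqref{eq:gap} gives the claim.

(ii) Write $\eta=\eta^\varepsilon$. Since $Y-L>\varepsilon$ on $[\sigma,\eta)$, the Skorokhod condition gives $K_\eta=K_\sigma$. On the event $\{Y_\eta-L_\eta>\varepsilon\}$ we have $\eta<T$ and $\Delta_+Y_\eta=-\Delta_+K_\eta=0$. Thus $Y_{\eta+}-L_{\eta+}>\varepsilon$ a.s.\ on this event, which contradicts the definition of $\eta$ unless the event is null. So $W_\eta\le\varepsilon$, and \eqref{eq:gap} applies.
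\end{proof}

\appendix
\section*{Appendix: Integration by parts for regulated processes}

The following rule is a special case of the formula of Gal'chouk \cite{Gal} and Lenglart \cite{Len}; see also \cite{KRS}. We derive it from the RCLL rule.

\begin{lemma}\label{lem:prod}
The product of two regulated semimartingales $X,Y$ is a regulated semimartingale, and
\[
X_tY_t=X_0Y_0+(X\bullet Y)_t+(Y\bullet X)_t+[X^*,Y^*]_t+\sum_{0\le s<t}\Delta_+X_s\,\Delta_+Y_s .
\]
\end{lemma}

\begin{proof}
The process $X_{t+}=X^*_t+\sum_{0\le s\le t}\Delta_+X_s$ is an RCLL semimartingale with left limits $X_{t-}$, and likewise for $Y$. Apply the usual formula to $X_{t+}Y_{t+}$. At a time $s>0$, the right jumps contribute
\[
(X_{s-}+\Delta_-X_s)\Delta_+Y_s+(Y_{s-}+\Delta_-Y_s)\Delta_+X_s+\Delta_+X_s\Delta_+Y_s=\Delta_+(XY)_s
\]
to the two integrals and the bracket together. Therefore
\[
X_{t+}Y_{t+}=X_{0+}Y_{0+}+\int_0^tX_{s-}\,dY^*_s+\int_0^tY_{s-}\,dX^*_s+[X^*,Y^*]_t+\sum_{0<s\le t}\Delta_+(XY)_s .
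\]
Replacing $t+$ by $t$ and $0+$ by $0$ changes the range of the sum to $0\le s<t$. Expanding $\Delta_+(XY)=X\Delta_+Y+Y\Delta_+X+\Delta_+X\Delta_+Y$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer, B. Veliyev. A short proof of the Doob--Meyer theorem. \emph{Stochastic Process. Appl.} 122 (2012). arXiv:1012.5292.

\bibitem{Bismut} J.-M. Bismut. Conjugate convex functions in optimal stochastic control. \emph{J. Math. Anal. Appl.} 44 (1973).

\bibitem{DK} M. H. A. Davis, I. Karatzas. A deterministic approach to optimal stopping. In \emph{Probability, Statistics and Optimisation}, Wiley, 1994.

\bibitem{DM} C. Dellacherie, P.-A. Meyer. \emph{Probabilit\'es et potentiel, Chapitres I \`a IV}. Hermann, 1975.

\bibitem{EK} N. El Karoui. Les aspects probabilistes du contr\^ole stochastique. In Lecture Notes in Math. 876, Springer, 1981.

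\bibitem{EH} N. El Karoui, S.-J. Huang. A general result of existence and uniqueness of backward stochastic differential equations. In Pitman Res. Notes Math. Ser. 364, Longman, 1997.

\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng, M.-C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.} 25 (1997).

\bibitem{EE} B. Elmansouri, M. El Otmani. Well-posedness of reflected BSDEs with default time and irregular barrier: An application to optimal control. arXiv preprint, May 2026.

\bibitem{EOO} B. Elmansouri, A. Ouknine, Y. Ouknine. Reflected backward stochastic differential equations on Meyer $\sigma$-fields and nonlinear optimal stopping. arXiv:2612.12983.

\bibitem{Gal} L. I. Gal'chouk. Optional martingales. \emph{Math. USSR Sbornik} 40 (1981).

\bibitem{GIOOQ} M. Grigorova, P. Imkeller, E. Offen, Y. Ouknine, M.-C. Quenez. Reflected BSDEs when the obstacle is not right-continuous and optimal stopping. \emph{Ann. Appl. Probab.} 27 (2017).

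\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine, M.-C. Quenez. Optimal stopping with $f$-expectations: the irregular case. \emph{Stochastic Process. Appl.} 130 (2020). arXiv:1611.09179.

\bibitem{HK} M. B. Haugh, L. Kogan. Pricing American options: a duality approach. \emph{Oper. Res.} 52 (2004).

\bibitem{Jak} A. Jakubowski. An almost sure approximation for the predictable process in the Doob--Meyer decomposition theorem. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in Math. 1857, Springer, 2005.

\bibitem{KRS} T. Klimsiak, M. Rzymowski, L. S\l omi\'nski. Reflected BSDEs with regulated trajectories. \emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{Kusuoka} S. Kusuoka. A remark on default risk models. \emph{Adv. Math. Econ.} 1 (1999).

\bibitem{Len} E. Lenglart. Tribus de Meyer et th\'eorie des processus. In \emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784, Springer, 1980.

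\bibitem{ME} M. Marzougue, M. El Otmani. BSDEs with right upper-semicontinuous reflecting obstacle and stochastic Lipschitz coefficient. \emph{Random Oper. Stoch. Equ.} 27 (2019).

\bibitem{PP} E. Pardoux, S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.} 14 (1990).

\bibitem{PR} D. Possama\"i, M. Rodrigues. Reflections on BSDEs. arXiv:2306.14615.

\bibitem{QX} Z. Qian, M. Xu. Skorohod equation and reflected backward stochastic differential equations. arXiv:1103.2078.

\bibitem{Rogers} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Math. Finance} 12 (2002).

\bibitem{SHZ} J. Schoenmakers, J. Huang, J. Zhang. Optimal dual martingales, their analysis and application to new algorithms for Bermudan products. arXiv:1111.6038.

\end{thebibliography}
\end{document}
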